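\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}

\newcommand{\prob}{\mathbf{P}}
\newcommand{\expec}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\tilde{\mathcal{L}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\loss}{\mathrm{Loss}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}

\title{The Price of Anarchy and the Cost of Word of Mouth\\ in Mean Field Competitive Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the competitive exploration model of Yang, Iyer and Frazier, in which short-lived agents move among locations with fluctuating resources. We ask how efficient its stationary mean field equilibria are, and whether sharing information can make them worse. We assume that crowding drives each agent's reward to zero but does not lower the total reward at a location. Suppose first that there is no sharing, or that a platform displays locations chosen without regard to their occupancy. Then every equilibrium earns at least half of the best welfare attainable with the same displays, so the platform can at most halve welfare. Both bounds are tight when resources are split equally. If agents instead hear of one another's locations, then sharing can destroy all but a vanishing fraction of welfare, in every equilibrium and even with binary resources. The damage is governed by the mean number $R$ of tips that an agent gives in her lifetime: the worst-case price of anarchy is finite if and only if $R<1$. For equal splitting we determine it to within an additive $1$, and we show that the largest factor by which word of mouth can lower equilibrium welfare is asymptotic to $R/\zeta(2)$ as $R\to\infty$.
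\end{abstract}

\section{Introduction}

We consider agents who search for resources that come and go, and who must share what they find with everyone else at the same place. Yang, Iyer and Frazier \cite{yif16} introduced a mean field model of this situation and showed that it has an equilibrium in threshold strategies. Their motivating question was how well such agents collectively find and use resources. They closed by asking whether sharing information, among the agents or through a central planner, must improve welfare or can reduce it.

We give worst-case answers to both questions for the stationary mean field model. We treat the case where the total reward at a location is non-decreasing in the number of agents there, which covers two of the three reward regimes in \cite{yif16}. The answers depend on whether an agent's presence advertises her location.

In the original model it does not. Nor does it when a platform samples locations and displays some of them according to their resource levels. In both settings we prove that every equilibrium earns at least half of the optimal welfare. The benchmark may be a dispatcher who sees the whole of a large finite system and makes every agent's choices for her. It follows that such a platform can at most halve welfare. Under equal splitting, both factors of two are tight.

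Under word of mouth, an agent occasionally learns where another agent is and how that location is doing. A discoverer then attracts followers, who attract followers of their own. We show that this can reduce the welfare of every equilibrium to a vanishing fraction of its value without sharing, already with the binary resources of \cite{yif16}.

Our main theorem quantifies this effect in terms of the mean number $R$ of tips per lifetime. The worst-case price of anarchy is finite exactly when $R<1$. Under equal splitting it equals, to within an additive $1$,
\[
\frac{\text{social value of a discovery}}{\text{private value of a discovery}},
\]
where both values are explicit functionals of a branching process of followers.

\paragraph{Examples}
A demand map shown to drivers is platform information: a neighborhood is highlighted because of its riders, however many drivers are there. A drivers' chat group is word of mouth, since a neighborhood is mentioned in proportion to the number of drivers in it. Fishing boats that watch one another, and researchers who hear what their colleagues work on, are also of the second kind. In our model both channels report the same facts truthfully. They differ only in how the reported location is selected.

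\paragraph{Related Work}
Existence and threshold structure are developed further in \cite{yif18}. Signaling is studied in \cite{yif19} for a one-shot game with two locations. We know of no earlier worst-case welfare guarantee for the dynamic model. Our platform samples locations as in the supermarket game \cite{xu}.

For static games the factor two is due to Vetta \cite{vetta}, and our upper bounds follow the pattern of a smoothness argument \cite{rough}. Our tight example adapts the static one of Kleinberg and Oren \cite{ko}, in which everyone crowds onto one valuable project; see also \cite{collet} on one-shot dispersal. That information can hurt in congestion games is known \cite{acemoglu}. Closest to our platform theorem is the work of Ferguson, Paccagnan and Marden \cite{fpm}. They deduce from price of anarchy bounds that informing the players of a static coverage game can halve welfare, and no worse. The new difficulty here is that a deviating agent changes the later behavior of the few agents around her, and this effect survives the mean field limit.

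Free riding on others' discoveries is a classical theme in foraging \cite{barnard} and in strategic experimentation \cite{bolton}. It also arises in routing with learning \cite{meigs,liduan}, where unbounded prices of anarchy have been found \cite{liduan}. Wolfe and Plotkin \cite{wolfe} study two competing foragers and find that announcing a discovery can help. What we add to this qualitative picture is a threshold and nearly matching bounds, valid over all finite-state resource processes.

\section{Model}

There are $K$ locations and $N$ agents. The resource levels of the locations are independent stationary copies of an irreducible Markov chain on a finite set $\cZ\subset[0,\infty)$. The chain has generator $Q$, invariant law $p$ and largest level $h>0$. Each of $n$ agents at a location of level $z$ earns $F(z,n)=zf(n)$. We write $w(n)=nf(n)$ and $w(0)=0$, and assume throughout that
\begin{equation}\label{eq:f}
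f(1)=1,\qquad f\text{ is non-increasing with limit }0,\qquad w\text{ is non-decreasing}.
\end{equation}
In particular $f(n)\ge 1/n$. We call $f(n)=1/n$ \emph{equal splitting}.

As in \cite{yif16}, each agent has a Poisson clock of rate $\lambda$, and she collects her reward when it rings. With probability $1-\gamma$ she then exits and is replaced by a new agent at a uniformly random location. Otherwise she makes a decision. We take the mean lifetime as the unit of time, so an agent exits at rate $1$ and makes decisions at rate $\nu=\gamma/(1-\gamma)$. Up to the factor $\lambda$, which we drop, her expected payoff is that of a reward flow of rate $F$.

At a decision she may stay, switch \emph{blindly} to a uniformly random location, or move to a location that is shown to her at that moment. She sees the state $(z,n)$ of her own location and of each one shown. An instance uses at most one of the following channels.
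\begin{itemize}
\item \emph{Platform.} At each decision, $d$ locations are sampled independently and uniformly. A subset of them is shown. The subset is chosen by a fixed, possibly randomized, function of the $d$ resource levels.
\item \emph{Word of mouth.} At each decision, with probability $\eta$, the agent receives a \emph{tip}: she is shown the location of a uniformly random agent. The \emph{tip rate} $R=\eta\nu$ is the mean number of tips that an agent receives, or gives, in her lifetime.
\end{itemize}
We set $R=0$ in the first case and $d=0$ in the second. The model of \cite{yif16} has $d=R=0$ and $\cZ=\{0,1\}$.

A \emph{dispatcher} observes the entire history of the finite system and picks, at each decision, one of the actions available to the deciding agent.

\section{Limiting infinite system}

We now describe the system in the limit $K\to\infty$ with $N/K\to\beta>0$.

\subsection{Location dynamics}

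For a state $s=(z,n)$ write $s+1=(z,n+1)$. Let $\pi$ be the law of the state of a random location. The state at a random agent's location then has law $\hat\pi(z,n)\propto n\pi(z,n)$. A \emph{strategy} $\sigma$ maps an agent's own state and the states shown to a distribution over actions.

In a \emph{typical decision}, the agent's own state has law $\hat\pi$, the platform's samples have law $\pi$, and a tip has law $\hat\pi$, all independently. The agent then acts according to $\sigma$. With probabilities taken over a typical decision, put
\begin{align*}
\delta(s)&=1+\nu\,\prob(\text{move}\mid\text{own state}=s),\\
\kappa&=\beta+\beta\nu\,\prob(\text{switch blindly}),\\
\theta(s)&=\prob(\text{follow the tip}\mid\text{tip}=s),\\
A(s)&=\kappa+Rn\,\theta(s)+\beta\nu\sum_{j=1}^d\prob(\text{move to sample }j\mid\text{sample }j=s).
\end{align*}
Agents arrive at a location at rate $A$, and each leaves at rate $\delta$. The location's state therefore has generator
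\[
\cL g(z,n)=A(z,n)\,[g(z,n+1)-g(z,n)]+n\delta(z,n)\,[g(z,n-1)-g(z,n)]+Qg(z,n).
\]
An agent who remains at the location sees the generator $\tL$ on $\{n\ge1\}$, in which $n\delta$ is replaced by $(n-1)\delta$. The rates grow at most linearly, so neither chain explodes.

\subsection{Agent's decision problem}

Let $U(s)$ be the optimal expected future reward of an agent in state $s$. Define
\[
C=\sum_s\pi(s)U(s+1),\qquad B=\max\bigl(\{C\}\cup\{U(s+1):s\text{ is shown}\}\bigr),\qquad \Gamma(u)=\expec(B-u)_+ .
\]
Here $C$ is the value of a blind switch, and the random variable $B$ is the value of the best move at a decision. The Bellman equation is
\begin{equation}\label{eq:bellman}
U=F+\tL U+\nu\,\Gamma(U).
\end{equation}
For bounded $U$ it is equivalent to $U=(1+\nu-\tL)^{-1}[F+\nu U+\nu\Gamma(U)]$. Since $u+\Gamma(u)=\expec\max(B,u)$, the right side is a contraction of modulus $\nu/(1+\nu)$. Hence there is a unique bounded solution, and it satisfies $0\le\nu C/(1+\nu)\le U\le h$.

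\subsection{Mean field equilibrium}

\begin{definition}
A pair $(\pi,\sigma)$ is a \emph{steady state} if $\pi$ is invariant for $\cL$ and $\sum n\pi(z,n)=\beta$. Its \emph{welfare} is the reward per agent,
\[
W=\expec_{\hat\pi}F=\beta^{-1}\expec_\pi[zw(n)].
\]
A steady state is a \emph{mean field equilibrium} (MFE) if $\sigma$ always picks an action of largest value, where staying in $s$ is worth $U(s)$, switching blindly is worth $C$, and moving to a location in state $s'$ is worth $U(s'+1)$.
\end{definition}

Without sharing this is the equilibrium notion of \cite{yif16}, except that we do not restrict $\sigma$ to threshold form.

\section{Main results}

We first describe what one additional agent does to a location. Let $m_t$ be the chain on $\{1,2,\dots\}$ with $m_0=1$ and generator
\[
\cB g(m)=Rm\,[g(m+1)-g(m)]+(m-1)\,[g(m-1)-g(m)].
\]
It counts an agent together with her living followers, when every tip is followed and nobody moves away. Part (c) of the next lemma says that these followers are the worst that her presence can bring about. The results of this section are proved in Appendix~\ref{ap}.

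\begin{lemma}\label{lem:basic}
Every MFE has the following properties.
\begin{enumerate}
\item[(a)] $U(z,n)$ is non-increasing in $n$.
\item[(b)] $W=C$, and $\expec_{\hat\pi}U\le\int_0^\infty\min(W,he^{-t})\,dt$.
\item[(c)] Let $\Psi(z,y,m)=U(z,y+m)$ for $y\ge0$ and $m\ge1$. Then $(\cL+\cB)\Psi(z,y,m)\le\tL U(z,y+m)$, where $\cL$ acts on $(z,y)$ and $\cB$ acts on $m$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:exist}
Every instance, with either channel or with none, has an MFE.
\end{theorem}

Our first welfare result covers the original model and every platform.

\begin{theorem}\label{thm:platform}
Let $W$ be the welfare of any MFE of an instance with a platform or with no sharing.
\begin{enumerate}
\item[(a)] Every steady state of the instance has welfare at most $2W$. So does every MFE of the instance with the platform removed.
\item[(b)] In the finite system, the long-run average expected reward per agent is at most $2W+o(1)$ as $K\to\infty$, uniformly over dispatchers.
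\item[(c)] Under equal splitting, the factor $2$ cannot be lowered in either statement of (a). For the first statement this holds even without sharing.
\end{enumerate}
\end{theorem}

No such guarantee holds for word of mouth.

\begin{theorem}\label{thm:collapse}
Fix any $f$ satisfying \eqref{eq:f} and any $\eta\in(0,1]$. There is a sequence of instances with $\cZ=\{0,1\}$ along which every MFE without sharing has welfare at least $1/6-o(1)$, while every MFE with tip probability $\eta$ has welfare $o(1)$.
\end{theorem}

In that sequence $R\to\infty$. To describe a fixed tip rate, consider all word-of-mouth instances with given $f$ and $R$, and all their MFE. Let $\poa_f(R)$ be the supremum of the ratio of the welfare of a steady state of the instance to that of the MFE. Let $\loss_f(R)$ be the same supremum with the numerator replaced by the welfare of an MFE of the instance with tips removed. Define
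\[
H_f(R)=\int_0^\infty e^{-t}\,\expec f(m_t)\,dt,\qquad S_f(R)=\sum_{n\ge1}f(n)R^{n-1}.
\]
Suppose that an agent finds an empty location of permanent level $1$, that all tips to it are followed, and that nobody moves away. Then $H_f$ is her own expected reward. For $R\le1$, $S_f$ is the expected total reward of her and all her followers, including those who outlive her. Finally, put
\[
\phi(m)=\inf_{y\ge0}\frac{f(y+m)}{f(y+1)}.
\]
This function is non-increasing with $\phi(1)=1$. It equals $f$ when $f(n)=n^{-\alpha}$.

\begin{theorem}\label{thm:main}
Let $f$ satisfy \eqref{eq:f} and let $R>0$.
\begin{enumerate}
\item[(a)] $\displaystyle \frac1{H_f(R)}\le\loss_f(R)\le1+\frac1{H_\phi(R)}$.
\item[(b)] $\poa_f(R)$ is finite if and only if $R<1$, and in that case
\[
\frac{S_f(R)}{H_f(R)}\le\poa_f(R)\le1+\frac{1}{(1-R)H_\phi(R)}.
\]
\item[(c)] Under equal splitting and for $R<1$,
\[
\frac{S_f(R)}{H_f(R)}\le\poa_f(R)\le1+\frac{S_f(R)}{H_f(R)},\qquad S_f(R)=\frac1R\log\frac1{1-R}.
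\]
\end{enumerate}
The lower bounds use three resource levels, and hold however the equilibria are selected.
\end{theorem}

\section{Proof outline}

For the upper bounds we run the equilibrium and the benchmark at one location, on a common resource path $Z$. Let $Y$ and $X$ be their respective numbers of agents, and let $G(z,y)=zf(y+1)$ be the reward of one extra agent in the equilibrium system. Considering $x\le y$ and $x>y$ separately in \eqref{eq:f} gives
\begin{equation}\label{eq:smooth}
zw(x)\le zw(y)+xG(z,y).
\end{equation}
It therefore suffices to bound $\expec[XG(Z,Y)]$ in terms of the equilibrium welfare. With a platform, Lemma~\ref{lem:basic}(c) shows that an agent does at least as well as she would if nobody reacted to her. A drift computation then gives $\expec[XG]\le\beta W$.

With tips there are two further obstacles. The benchmark can pass a location from one generation of agents to the next, which no single deviator can imitate. Also, a deviator's reward is diluted more the longer she stays. We handle both by replacing the benchmark with an auxiliary population $J$, obtained by a one-sided Skorokhod reflection. Its members arrive blindly, and they leave at a rate that depends only on the resource history. A single agent can imitate them. The replacement loses at most the social value of a discovery. Because the leaving rate ignores the length of an agent's stay, dilution leaves at least a fraction $H_\phi$ of their reward.

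For the word-of-mouth lower bounds we make agents sparse, so that they meet only through tips. For Theorem~\ref{thm:main} we add a modest resource that is easy to find and pays slightly more than the diluted return to exploration. We prove that in every equilibrium the agents settle for it.

\section{Comparative statics}

We now record how the bounds vary with the tip rate.

\begin{lemma}\label{lem:H}
For every $f$ satisfying \eqref{eq:f}, $1/(1+R)\le H_\phi(R)\le H_f(R)\le1$. If $f(n)=n^{-\alpha}$ with $0<\alpha\le1$, then $RH_f(R)\to\zeta(1+\alpha)$ as $R\to\infty$.
\end{lemma}

\begin{proof}
Let $g_n=\int_0^\infty e^{-t}\prob(m_t=n)\,dt$. The first claim follows from $g_1\ge1/(1+R)$ and $\phi\le f\le1$. For $R>1$, the chain jumps from $n$ to $n+1$ at rate $Rn$, and then never returns to $n$ with probability at least $1-1/R$. Hence $g_n\le1/(n(R-1))$. Also, $g$ is the invariant law of the chain when it is reset to $1$ at rate $1$, so $Rng_n=ng_{n+1}+\sum_{j>n}g_j$. Thus $Rg_n\to1/n$, and dominated convergence applies to $\sum_n f(n)Rg_n$.
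\end{proof}

Word of mouth therefore never lowers equilibrium welfare by a factor larger than $2+R$. For $f(n)=n^{-\alpha}$ the worst factor is asymptotic to $R/\zeta(1+\alpha)$, so stronger competition makes tips more dangerous. Table~\ref{tab} collects the results for equal splitting.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Channel & Price of anarchy & Loss caused by the channel\\
\hline
None & $2$ & --\\
Platform & $2$ & $2$\\
Word of mouth, $R\uparrow1$ & $\Theta\bigl(\log\frac1{1-R}\bigr)$ & at most $3$\\
Word of mouth, $R\ge1$ & $\infty$ & $\sim R/\zeta(2)$ as $R\to\infty$\\
\hline
\end{tabular}
\caption{Worst-case welfare ratios for $f(n)=1/n$.}\label{tab}
\end{table}

\section{Conclusion}

Under assumption \eqref{eq:f}, mean field competitive exploration is within a factor two of optimal when there is no sharing, or when a platform selects locations without regard to occupancy. When agents advertise their own locations, sharing can remove almost all welfare, and the worst-case price of anarchy becomes infinite at one tip per lifetime.

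Several questions remain. We have not treated antagonistic rewards, for which $nf(n)$ decreases. The finite system enters only as a benchmark, so its history-dependent equilibria are not covered. Our tips are involuntary and truthful, and it would be interesting to know how much of the loss is recovered if discoverers can hide or sell them.

\begin{appendices}
\section{Proofs}\label{ap}

We write $\Delta(z,n)=U(z,n)-U(z,n+1)$ for $n\ge1$, $\Delta(z,0)=0$, and $D=U-C$. We use $x_+$ and $x_-$ for the positive and negative parts of $x$.

\subsection{Structure of the value function}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) We use the coupling argument of \cite{yif16}. Run two copies of the $\tL$-chain on one resource path, independently until they meet and together afterwards. They stay ordered. With the law of $B$ held fixed, the contraction $u\mapsto(1+\nu-\tL)^{-1}[F+\nu\expec\max(B,u)]$ therefore preserves the property of being non-increasing in $n$. Its fixed point is $U$.

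(b) Let $s_t$ be the state of an agent who follows $\sigma$ and is replaced by a new agent when she exits. This is a non-explosive Markov chain. Under $\hat\pi$, her moves and replacements carry a flow $\pi(s)A(s)/\beta$ into $s+1$, by the definition of $A$. Suppressing $z$, $\beta$ times the total flow into $(z,n)$ other than through $Q$ is
\[
(n-1)\pi(n-1)A(n-1)+\pi(n-1)A(n-1)+(n+1)\pi(n+1)\,n\delta(n+1),
\]
and $\beta$ times the flow out is $n\pi(n)[A(n)+n\delta(n)]$. The balance equation for $\hat\pi$ at $(z,n)$ is thus $n/\beta$ times that for $\pi$, so $\hat\pi$ is invariant.

Exits occur at rate $1$, and each restarts the chain at $s+1$ with $s\sim\pi$. Hence $\hat\pi$ is the expected occupation measure of one life. Since $\sigma$ is optimal, $W=\expec_{\hat\pi}F=C$. Starting from $\hat\pi$, we also have
\[
\expec_{\hat\pi}U=\int_0^\infty\expec[F(s_t);\text{ no exit by }t]\,dt,
\]
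and the integrand is at most both $W$ and $he^{-t}$.

(c) Put $n=y+m$. Then $\tL U(z,n)-(\cL+\cB)\Psi(z,y,m)$ equals
\[
[A(z,y)+Rm-A(z,n)]\,\Delta(z,n)+[(n-1)\delta(z,n)-y\delta(z,y)-(m-1)]\,\Delta(z,n-1).
\]
Suppose $\Delta(z,n)>0$. Then $U(z,y+1)>U(z,n+1)$. Whenever a location shown in state $(z,n)$ is a best option, it would be the unique best option in state $(z,y)$. The platform's selection depends only on levels, so the platform term of $A$ is at least as large at $(z,y)$ as at $(z,n)$. Likewise $n\theta(z,n)\le y\theta(z,y)+m$. So the first bracket is non-negative.

Suppose $\Delta(z,n-1)>0$. If $y\ge1$, then $U(z,n)<U(z,y)$, and hence $\delta(z,n)\ge\delta(z,y)$. Since $\delta\ge1$, the second bracket is non-negative, also for $y=0$.
\end{proof}

\subsection{Existence}\label{ap:exist}

We use the Kakutani--Fan--Glicksberg theorem \cite{glicksberg}. It states that a correspondence from a non-empty compact convex subset of a Hausdorff locally convex space to itself has a fixed point if it has a closed graph and non-empty convex values.

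\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Let $\Sigma_M$ be the set of strategies that never move to a location shown with $M$ or more agents. Put $\bar A=\beta(1+\nu+\nu d)+RM$. Let $\mathcal P$ be the set of laws $\pi$ whose $n$-marginal lies stochastically between the Poisson laws of means $\beta/(1+\nu)$ and $\bar A$. Both sets are convex, and compact under pointwise convergence. On $\mathcal P$ this convergence implies convergence of $\pi$ and $\hat\pi$ in total variation. So each rate is continuous on $\mathcal P\times\Sigma_M$.

We have $\beta\le A\le\bar A$ and $1\le\delta\le1+\nu$. Comparison with two $M/M/\infty$ queues, as in \cite{yif16}, shows that $\cL$ has a unique invariant law, and that it lies in $\mathcal P$. Let $U$ solve \eqref{eq:bellman} with the forbidden moves omitted from $B$. The invariant law and $U$ are pointwise continuous in $(\pi,\sigma)$, because any limit point solves the limiting equations, whose solutions are unique. Map $(\pi,\sigma)$ to the invariant law and the set of best responses in $\Sigma_M$. The fixed point theorem applies.

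Let $\beta'$ be the mean of $\pi$ at a fixed point. In a typical decision, let $q$ be the probability of a blind or platform move, and $q'$ that of following a tip. The identity $\expec_\pi A=\expec_\pi[n\delta]$ reads
\[
\beta+\beta\nu q+\beta'\nu q'=\beta'+\beta'\nu(q+q'),
\]
so $\beta'=\beta$.

It remains to show that the restriction does not bind for large $M$. Let $u_0$ solve $u_0=\nu\Gamma(u_0)$. As $\Gamma$ is non-increasing and $1$-Lipschitz, $V=U-u_0$ satisfies $(1+r)V=F+\tL V$ for some function $r$ with values in $[0,\nu]$. Along the $\tL$-chain, therefore,
\[
\expec_s\int_0^\infty e^{-(1+\nu)t}F\,dt\le V(s)\le\expec_s\int_0^\infty e^{-t}F\,dt .
\]
From $(z,n)$, the number of agents at time $t$ dominates $1+\mathrm{Bin}(n-1,e^{-(1+\nu)t})$. So the upper bound tends to $0$ as $n\to\infty$, uniformly in $M$. On $\{n\le2\beta+1\}$ the arrival rate is bounded independently of $M$. By irreducibility of $Q$, the lower bound on this set is at least some $\epsilon>0$ independent of $M$. Markov's inequality gives $C-u_0\ge\epsilon/2$. For large $M$ we conclude that $U(z,n+1)<C$ whenever $n\ge M$. The fixed point is then an MFE.
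\end{proof}

The same argument with $\sigma$ held fixed shows that every $\sigma\in\Sigma_M$ belongs to a steady state.

\subsection{The upper bound for platforms}

Given an MFE $(\pi,\sigma)$ and a benchmark steady state $(\pi',\sigma')$, we mark the benchmark's quantities with primes. Let $(Z_t,Y_t)$ and $(Z_t,X_t)$, $t\in\mathbb R$, be stationary versions of the two location chains, conditionally independent given the common path $Z$. Since $Z$ is autonomous, the triple is a stationary Markov chain.

\begin{proof}[Proof of Theorem~\ref{thm:platform}(a) and (b)]
Put $v(s)=U(s+1)$. Lemma~\ref{lem:basic}(c) with $R=0$ and $m=1$, together with \eqref{eq:bellman}, gives
\begin{equation}\label{eq:super}
G+\cL v-v+\nu\Gamma(v)\le0 .
\end{equation}

(a) Let $\Pi$ be the law of $(Z,Y,X)$ at a fixed time. Arrival rates are bounded, so $X$ and $Y$ have all moments. The mean drift of $Xv(Z,Y)$ therefore vanishes:
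\[
0=\expec[X\cL v]+\expec[A'(Z,X)v]-\expec[X\delta'(Z,X)v].
\]
Realize a typical decision of the benchmark by drawing the samples from $\Pi$ and the agent's own location from $x\Pi/\beta$. The strategy $\sigma'$ ignores the $y$-coordinates. By the definitions of $A'$ and $\delta'$, the last two terms equal
\[
\beta C-\expec[Xv]+\beta\nu\,\expec[v(\text{after the decision})-v(\text{before it})],
\]
where a blind switch is assigned the value $\expec_\pi v=C$.

The $(z,y)$-coordinates of the samples are independent with law $\pi$, and the subset shown depends only on the levels. So the largest value of $v$ among the available moves has the law of the equilibrium variable $B$, independently of the agent's own location. The last term is thus at most $\nu\expec[X\Gamma(v)]$. With \eqref{eq:super},
\[
0\le\beta C+\expec\bigl[X(\cL v-v+\nu\Gamma(v))\bigr]\le\beta C-\expec[XG].
\]
Now \eqref{eq:smooth} and $C=W$ give $W'\le2W$. An MFE without the platform is a steady state with it, in which agents ignore what they are shown.

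(b) Let $X_k$ be the number of agents at location $k$ under the dispatcher. Attach to each location a fictitious count $Y_k$, so that the $(Z_k,Y_k)$ are independent stationary $\cL$-chains. Let $\pi_K$ be their empirical law at the current time. Computing $C$ and $\Gamma$ from $\pi_K$ in place of $\pi$, with $v$ unchanged, alters each by at most $\epsilon_K=(d+1)h\|\pi_K-\pi\|_1$. By the law of large numbers, $\expec\epsilon_K\to0$.

Whatever the dispatcher does, the drift of $\sum_kX_kv(Z_k,Y_k)$ is at most
\[
\sum_kX_k[\cL v-v+\nu\Gamma(v)](Z_k,Y_k)+NC+N(1+\nu)\epsilon_K .
\]
The process $\sum_kX_kv(Z_k,Y_k)$ is bounded. By \eqref{eq:super}, the long-run average of $\expec\sum_kX_kG(Z_k,Y_k)$ is therefore at most $N(C+o(1))$. By \eqref{eq:smooth}, the total reward rate is at most $K\beta W+N(C+o(1))=N(2W+o(1))$.
\end{proof}

\subsection{The upper bounds for word of mouth}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
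Take an MFE with tip rate $R$, and a benchmark steady state with tip rate $R'<1$ and otherwise the same parameters. Couple them as above. Let $\psi(x)=x$; under equal splitting we also allow $\psi(x)=\one\{x\ge1\}$. In both cases $\psi$ is non-decreasing and subadditive, and
\begin{equation}\label{eq:psi}
zw(x)\le zw(y)+\psi(x)G(z,y).
\end{equation}

A \emph{family} is a linear birth and death process $X^1_t$ started from one individual, with birth rate $R'$ and death rate $1$ per head. Put $\ell(t)=\expec\psi(X^1_t)$ and $\Lambda=\int_0^\infty\ell(t)\,dt$. Counting level crossings shows that a family spends expected time $(R')^{n-1}/n$ at size $n$. So $\Lambda=1/(1-R')$ for the first choice of $\psi$, and $\Lambda=\sum_n(R')^{n-1}/n$ for the second. We prove that
\begin{equation}\label{eq:goal}
W'\le\bigl(1+\Lambda/H_\phi(R)\bigr)W .
\end{equation}
Taking $R'=0$ gives (a), and taking $R'=R$ gives (b) and (c).

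\emph{Step 1: the auxiliary population.}
Given $Z$, the process $X$ is a birth and death chain with birth rate in $[\kappa',\kappa'+R'x]$ and death rate in $[x,(1+\nu)x]$. Its conditional mean $\bar X_t=\expec[X_t\mid Z]$ is a stationary function of the past of $Z$, and it has expectation $\beta$. It is locally absolutely continuous, with
\[
\kappa'-(1+\nu)\bar X_t\le\tfrac{d}{dt}\bar X_t\le\kappa'-(1-R')\bar X_t .
\]
Integrating from the distant past gives $\kappa'/(1+\nu)\le\bar X_t\le\kappa'/(1-R')$, so $\bar X$ is Lipschitz. Define
\[
J_t=\inf_{a\ge0}\bigl\{e^{-a}\bar X_{t-a}+\kappa'(1-e^{-a})\bigr\}.
\]
Then $\kappa'/(1+\nu)\le J_t\le\bar X_t$, and
\[
e^t(\kappa'-J_t)=\sup_{u\le t}e^u(\kappa'-\bar X_u).
\]
This running supremum is non-decreasing and locally Lipschitz. Its derivative is zero where $J<\bar X$. Almost everywhere on $\{J=\bar X\}$, its derivative equals $e^t(\kappa'-\bar X_t-\frac d{dt}\bar X_t)\le e^t\nu J_t$. Hence, for almost all $t$,
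\[
\tfrac d{dt}J_t=\kappa'-(1+r_t)J_t\qquad\text{with }0\le r_t\le\nu .
\]
Using left derivatives, we take $r$ to be a stationary function of the past of $Z$. Solving the equation gives
\begin{equation}\label{eq:J}
J_0=\kappa'\int_0^\infty e^{-a}\rho_a\,da,\qquad\rho_a=\exp\Bigl(-\int_{-a}^0r_u\,du\Bigr).
\end{equation}

\emph{Step 2: $\expec[\psi(X_0)\mid Z]\le\Lambda J_0$.}
Fix $a\ge0$. Given $Z$, the count $X_0$ is stochastically dominated by a sum of independent families. One is started by each agent present at time $-a$, and one at each point of a Poisson process of rate $\kappa'$ on $[-a,0]$. By subadditivity,
\begin{equation}\label{eq:fam}
\expec[\psi(X_0)\mid Z]\le\bar X_{-a}\,\ell(a)+\kappa'\int_0^a\ell .
\end{equation}
Letting $a\to\infty$ shows that the left side is at most $\kappa'\Lambda$.

We must bound the left side by $\Lambda\{e^{-a}\bar X_{-a}+\kappa'(1-e^{-a})\}$ for every $a$. If $\bar X_{-a}\ge\kappa'$, the bound $\kappa'\Lambda$ suffices. Otherwise we use \eqref{eq:fam}. Its right side and the target are both affine in $\bar X_{-a}$, so it is enough to compare them at the values $0$ and $\kappa'$. The two comparisons are
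\[
\int_a^\infty\ell\ge e^{-a}\Lambda\qquad\text{and}\qquad\int_a^\infty\ell\ge\ell(a).
\]
The founder of a family survives to time $u$ with probability $e^{-u}$, so $\ell(u+t)\ge e^{-u}\ell(t)$. Integrating over $t$ with $u=a$ gives the first inequality. Integrating over $u$ with $t=a$ gives the second.

\emph{Step 3: $H_\phi(R)\,\expec[G(Z_0,Y_0)J_0]\le\beta W$.}
For $r\in[0,\nu]$ we have $\nu\Gamma(U)\ge\nu D_-\ge-rD$. So \eqref{eq:bellman} gives $F-C+\tL D-(1+r)D\le0$. Let $m_t$ be independent of $(Z,Y)$, and put $e_t=\exp(-t-\int_0^tr_u\,du)$. By Lemma~\ref{lem:basic}(c), the process
\[
e_tD(Z_t,Y_t+m_t)+\int_0^te_u\,[F(Z_u,Y_u+m_u)-C]\,du
\]
is a local supermartingale for the filtration generated by the whole past of $(Z,Y,m)$. It is bounded, and its initial mean is $\expec D(Z_0,Y_0+1)=0$. Since $F(z,y+m)\ge\phi(m)G(z,y)$,
\[
\int_0^\infty\expec[e_tG(Z_t,Y_t)]\;\expec\phi(m_t)\,dt\le C\int_0^\infty\expec e_t\,dt .
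\]
Shift time by $t$ inside each expectation involving $e_t$. By stationarity and \eqref{eq:J},
\[
\expec\Bigl[G(Z_0,Y_0)\,\kappa'\int_0^\infty e^{-a}\rho_a\,\expec\phi(m_a)\,da\Bigr]\le C\,\expec J_0\le\beta W .
\]
The function $\rho_a$ is non-increasing in $a$. So is $\expec\phi(m_a)$, because $m$ is a birth and death chain started from its least state. Chebyshev's integral inequality for the probability measure $e^{-a}da$ gives
\[
\kappa'\int_0^\infty e^{-a}\rho_a\,\expec\phi(m_a)\,da\ge H_\phi(R)J_0,
\]
which completes this step.

Finally, \eqref{eq:psi}, conditional independence and Step 2 give $\beta W'\le\beta W+\Lambda\,\expec[G(Z_0,Y_0)J_0]$. Step 3 now yields \eqref{eq:goal}.
\end{proof}

\subsection{Tightness of the factor two}

In all remaining examples, the level of a location is redrawn from $p$ at a rate $b>0$.

\begin{lemma}\label{lem:search}
Take an MFE of such an instance with $R=0$, and put $\bar n=\expec_\pi[n\mid z=h]$. Let $q=p_h$, or let $q=1-(1-p_h)^d$ if there is a platform that shows all its samples. Then
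\[
W\ge\frac{\nu q}{1+\nu q}\cdot\frac h{(1+2b)(1+\bar n)}.
\]
If $q=p_h$ and all levels are at least $1$, we may add $(1-\beta-p_h)/(1+\nu q)$ to the right side.
\end{lemma}

\begin{proof}
Write $G_t=G(Z_t,Y_t)$ and $v_h=\expec_\pi[v\mid z=h]$. Using $\Gamma\ge0$ and $v+\Gamma(v)\ge\expec B$ in \eqref{eq:super} gives, respectively,
\begin{equation}\label{eq:two}
v(s)\ge\expec_s\int_0^\infty e^{-t}G_t\,dt,\qquad v(s)\ge\expec_s\int_0^\infty e^{-(1+\nu)t}G_t\,dt+\frac{\nu\,\expec B}{1+\nu}.
\end{equation}
Given $Z_0=h$, the event $Z_t=h$ has probability at least $e^{-bt}$, and $Y_t\one\{Z_t=h\}$ has mean at most $\bar n$. Jensen's inequality and $f(n)\ge1/n$ give $\expec[G_t\mid Z_0=h]\ge he^{-2bt}/(1+\bar n)$. The first inequality in \eqref{eq:two} then gives
\[
v_h\ge\frac{h}{(1+2b)(1+\bar n)}.
\]

Now apply the second inequality in \eqref{eq:two} to the states with $z\ne h$ in $C=\expec_\pi v$, and use $\expec B\ge C$. This gives
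\[
(1+\nu p_h)C\ge(1+\nu)p_hv_h+(1+\nu)\int_0^\infty e^{-(1+\nu)t}\,\expec[G_t;Z_0\ne h]\,dt .
\]
If all levels are at least $1$, then $\expec[G_t;Z_0\ne h]\ge\prob(Y_t=0)-p_h\ge1-\beta-p_h$. This proves both claims for $q=p_h$.

With the platform, an agent can take the first sample of level $h$ if there is one, and switch blindly otherwise. So $\expec B\ge qv_h+(1-q)C$. By \eqref{eq:two} we have $(1+\nu)C\ge\nu\expec B$, and hence $(1+\nu q)C\ge\nu qv_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:platform}(c)]
Let $\epsilon\to0$, and take
\[
\cZ=\{1,h\},\qquad h=\epsilon^{-2},\qquad p_h=\epsilon^3,\qquad\beta=b=\epsilon .
\]
Call the instance with $\nu=\epsilon^{-2}$ and no sharing \emph{slow}. Given $Z$, its count is dominated by an $M/M/\infty$ queue of mean $\kappa$, so $\bar n\le\kappa\le\beta(1+\nu)$. Also $\nu p_h\to0$ and $\nu p_hh=\nu\beta\to\infty$. By Lemma~\ref{lem:search}, every MFE of the slow instance has $W\ge2-o(1)$.

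Now either add a platform showing $d=\lceil\epsilon^{-2}\rceil$ samples, or raise $\nu$ to $\epsilon^{-4}$. In both cases $\nu q\to\infty$. Take any MFE, and let $x$ be the fraction of agents at level $1$. Then $\bar n=(1-x)h$ and $W\le x+hp_h/\beta=1+x$. Lemma~\ref{lem:search} gives
\[
(1+x)(1-x+1/h)\ge1-o(1).
\]
So $x\to0$ and $W\le1+o(1)$.

Adding the platform therefore halves welfare asymptotically. An MFE of the slow instance is also a steady state of the instance with $\nu=\epsilon^{-4}$: at each decision, follow the slow strategy with probability $\epsilon^2$, and otherwise stay. This proves tightness without sharing.
\end{proof}

\subsection{Sparse instances}

The remaining examples are sequences of word-of-mouth instances with $b$ fixed and
\[
0\in\cZ,\qquad p_0\to1,\qquad\nu\to\infty,\qquad h/\nu\to0,\qquad\beta=\nu^{-2}.
\]
For any steady state, let $\omega=\pi(z=h,\,n\ge1)/\beta$ be the number of occupied top-level locations per agent. Empty locations receive no tips. Balancing the flows into and out of $\{z=h,\,n\ge1\}$ therefore gives
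\begin{equation}\label{eq:omega}
b(1-p_h)\,\omega\le p_h(\kappa/\beta+b).
\end{equation}
At most a fraction $j\omega$ of the agents are at top-level locations holding at most $j$ agents. So, for every $j\ge1$,
\begin{equation}\label{eq:top}
\expec_{\hat\pi}[F;z=h]\le h\,(j\omega+f(j)).
\end{equation}

Now take any MFE of these instances. Let $T\sim\hat\pi$, and put $c=C-R\,\expec D(T+1)_+$.

\begin{lemma}\label{lem:sparse}
Uniformly over states $(z,n)$ with $n\ge1$, and with $D$, $\theta$ and $\delta$ evaluated at $(z,n)$,
\begin{equation}\label{eq:star}
\begin{split}
(1+b)D-\nu D_-={}&zf(n)-c-Rn\theta\,\Delta(z,n)+(n-1)\delta\,\Delta(z,n-1)\\
&-R\,\expec\min\{D_+,D(T+1)_+\}+o(1).
\end{split}
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[(i)] If $D(z,n)\le0$, then $c\ge zf(n)-o(1)$.
\item[(ii)] If $c$ exceeds a positive constant, and $D(z,1)\le0$ for all levels $0<z<h$, then $c\le(1+o(1))\,\nu p_hD(h,1)$.
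\end{enumerate}
\end{lemma}

\begin{proof}
By the definition of $\Gamma$,
\[
\nu\Gamma(U)=\nu D_-+R\,\expec D(T+1)_+-R\,\expec\min\{D_+,D(T+1)_+\}.
\]
So \eqref{eq:bellman} is \eqref{eq:star} with the error term $b\sum_{z'}p_{z'}D(z',n)-\kappa\Delta(z,n)$. We have $\kappa\Delta\le\beta(1+\nu)h=o(1)$ and $D\ge-h/\nu$. Since $\sum_s\pi(s)D(s+1)=0$ and $\pi(n\ge1)\le\beta$, monotonicity gives
\begin{equation}\label{eq:mean}
0\le\sum_zp_zD(z,1)\le\beta h .
\end{equation}
Thus $\sum_{z'}p_{z'}D(z',n)$ lies in $[-h/\nu,\beta h]$, and the error term is $o(1)$.

For (i), the left side of \eqref{eq:star} is at most $0$ and the minimum vanishes. If $\theta(z,n)>0$, then $D(z,n+1)\ge0$, which forces $\Delta(z,n)=0$. The claim follows.

For (ii), the right side of \eqref{eq:star} at $(0,1)$ is at most $-c+o(1)<0$. So $D(0,1)<0$ and $(1+b+\nu)D(0,1)\le-c+o(1)$. By \eqref{eq:mean}, $p_hD(h,1)\ge-p_0D(0,1)$, which gives the claim.
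\end{proof}

\subsection{Collapse with binary resources}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Take $\cZ=\{0,1\}$, $b=1$, $p_1=1/\nu$ and $\beta=\nu^{-2}$, and let $\nu\to\infty$. Without sharing we have $\bar n\le\beta/p_1\to0$, and Lemma~\ref{lem:search} gives $W\ge1/6-o(1)$.

With tips, $R=\eta\nu\to\infty$. Suppose that some equilibria along a subsequence have $W$ bounded away from $0$. Put
\[
x=\prob(D(T)\le0),\qquad y=\prob(D(T+1)>0).
\]
Only agents with $D\le0$ switch blindly, so $\kappa/\beta\le1+\nu x$. By \eqref{eq:omega}, $\omega\le x+o(1)$. By \eqref{eq:top} with $j$ large, $\omega$ is bounded away from $0$. So eventually $x\ge x_0$ for a constant $x_0>0$.

Let $n_z=\sup\{n:D(z,n)>0\}$, with $\sup\emptyset=0$. Consider the stationary drift of $\min(n,n_z)$. This quantity rises by one when an agent arrives into a state with $D>0$, and falls by one when an agent departs from such a state. We list the contributions to its drift.
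\begin{itemize}
\item An agent with $D>0$ moves only into states with $D>0$, so these moves cancel.
\item Exits and level changes lower it at a total rate of at most $\beta(1+b)=2\beta$.
\item Agents with $D\le0$ follow every tip with $D(T+1)>0$, which raises it at rate $\beta Rxy$.
\item All other contributions are non-negative.
\end{itemize}
The drift is zero, so $Ry\le2/x_0$. In particular $y\to0$. Since $W\le y+f(\max(n_1,1))$, where $f(\infty)=0$, the threshold $n_1$ is bounded. We may assume that it is constant.

Lemma~\ref{lem:sparse}(i) at $(1,n_1+1)$, followed by Lemma~\ref{lem:sparse}(ii), gives
\begin{equation}\label{eq:sandwich}
f(n_1+1)-o(1)\le c\le D(1,1)+o(1).
\end{equation}
Hence $n_1\ge1$. For $n\le n_1$ we have $\delta(1,n)\le1+Ry=O(1)$. For $n<n_1$ we have $\theta(1,n)\ge x_0$, so \eqref{eq:star} gives $R\Delta(1,n)=O(1)$, and thus $\Delta(1,n)\to0$. Equation \eqref{eq:star} at $(1,n_1)$ now yields
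\[
2D(1,1)=2D(1,n_1)+o(1)\le f(n_1)-c+o(1).
\]
With \eqref{eq:sandwich} this gives $3f(n_1+1)\le f(n_1)$. But \eqref{eq:f} implies $0<f(n_1)\le2f(n_1+1)$, a contradiction.
\end{proof}

\subsection{The lower bounds for word of mouth}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Fix $R>0$, $b>0$ and $0<\xi<1/H_f(R)$. Let $h\to\infty$, and choose an integer $L=L(h)$ with $f(L)\le h^{-2}$. Take
\[
\cZ=\{0,1,h\},\qquad\nu=(hL)^2,\qquad p_1=\frac1{hL},\qquad p_h=\frac\xi{h\nu},\qquad\beta=\nu^{-2},\qquad\eta=\frac R\nu .
\]
Since $\kappa/\beta\le1+\nu$, inequality \eqref{eq:omega} gives $\omega=O(1/h)$ in every steady state.

\emph{Step 1: without tips, every MFE has $W\ge\xi/(1+2b)-o(1)$.}
This is Lemma~\ref{lem:search}, with $\nu q=\xi/h$ and $\bar n\le\beta/p_h\to0$.

\emph{Step 2: with tips, every MFE has $D(h,1)\le(H_f(R)+o(1))h$.}
By \eqref{eq:top}, $W=o(h)$. Lemma~\ref{lem:basic}(b) then gives $C=o(h)$ and $\expec U(T)=o(h)$. So $c$ and the expected minimum in \eqref{eq:star} are $o(h)$.

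Pass to a subsequence along which $D(h,n)/h\to u(n)\in[0,1]$ for every $n$. Equation \eqref{eq:bellman} and monotonicity give $(1+b+\kappa+Rn)U(h,n)\ge hf(n)$, so $u(n)>0$. By Markov's inequality, for each fixed $n$ we have $U(h,n)>\max\{C,U(T)\}$ with probability tending to $1$. Hence $\theta(h,n)\to1$ and $\delta(h,n)\to1$. Dividing \eqref{eq:star} by $h$ gives $(1+b)u=f+\cB u$. As $u$ is bounded,
\[
u(1)=\int_0^\infty e^{-(1+b)t}\,\expec f(m_t)\,dt\le H_f(R).
\]

\emph{Step 3: with tips, every MFE has $W\le1+o(1)$.}
Suppose that $D(1,1)\le0$ along a subsequence. Lemma~\ref{lem:sparse}(i) gives $c\ge1-o(1)$. Lemma~\ref{lem:sparse}(ii) and Step 2 give $c\le\xi H_f(R)+o(1)$. This contradicts the choice of $\xi$.

So $D(1,1)>0$ for large $h$. A lone agent at level $1$ then never switches blindly, and $\delta(1,1)\le1+R$. Balancing the flows into and out of $\{z=1,\,n\ge1\}$ gives
\[
\kappa(p_1-\beta)\le(1+R+b)\beta .
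\]
Thus $\kappa/\beta=O(1/p_1)$, and \eqref{eq:omega} improves to $\omega=O(p_h/p_1)=O(1/(h^2L))$. Inequality \eqref{eq:top} with $j=L$ gives $W\le1+O(1/h)$.

Steps 1 and 3 show that $\loss_f(R)\ge\xi/(1+2b)$. Letting $b\to0$ and $\xi\uparrow1/H_f(R)$ proves the lower bound in (a).

\emph{Step 4: a good steady state with tips.}
Fix $M$ and consider the following strategy. At level $h$, stay. Elsewhere, follow a tip if it shows level $h$ and fewer than $M$ agents, and otherwise switch blindly. By Section~\ref{ap:exist} this strategy has a steady state. Call its welfare $W'$; in this step $\pi$, $\kappa$, $\theta$ and $\omega$ refer to it.

Let $\chi$ be the fraction of agents at level $h$. Balancing the flows of agents into and out of that level gives
\[
\chi\le(1+\nu+b)p_h+RM\omega\to0 .
\]
Hence $\kappa\sim\beta\nu$, and $\theta(h,n)=1-\chi\to1$ for $1\le n<M$. Also $\pi(h,0)\sim p_h$.

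Put $x_n=hn\pi(h,n)/\beta$, so that $W'\ge\sum_nf(n)x_n\ge h\omega$. The flow into $\{(h,j):j\ge n\}$ is at least $A(h,n-1)\pi(h,n-1)$. The flow out is at most $n\pi(h,n)+b\beta\omega$. Therefore
\[
x_1\ge\xi-o(1)-bW',\qquad x_n\ge(1-\chi)Rx_{n-1}-bW'\quad(2\le n\le M).
\]
Iterate these inequalities and sum them with weights $f(n)$. We obtain
\[
\Bigl(1+b\sum_{n=1}^M\sum_{i=0}^{n-1}R^i\Bigr)W'\ge\xi\sum_{n=1}^Mf(n)R^{n-1}-o(1).
\]
Compare with Step 3, and let $h\to\infty$, $b\to0$, $M\to\infty$ and $\xi\uparrow1/H_f(R)$, in this order. This gives $\poa_f(R)\ge S_f(R)/H_f(R)$. Since $f(n)\ge1/n$, the series $S_f(R)$ diverges for $R\ge1$. This completes (b) and (c).
\end{proof}

\end{appendices}

\end{document}
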